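# Safe and Fair Generation of XML Data Values

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the injection of data values into an XML document skeleton under unary key, inclusion, and domain constraints. Abiteboul et al. proposed a generator that fills in one label after another, guided by a test on numbers of distinct values. We show that this generator can run forever, and we determine when this can be avoided. Some order of the labels makes it halt almost surely, for all keys, domains, and valid skeletons, if and only if the inclusion constraints contain no *crown*. This is a β-acyclicity condition, and the order can be found in polynomial time. We then ask whether crown-free constraints also allow *fair* generation, in which values are independent draws conditioned on validity. When all labels are keys and values are uniform over a domain of fixed size $q$, fair generation takes expected polynomial time for $q\le3$. It is #BIS-hard to approximate for $q\ge4$, and NP-hard to approximate for $q\ge5$. The same thresholds hold for counting proper $q$-colourings of chordal bipartite graphs.

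## 1 Introduction

The generators of Abiteboul, Amsterdamer, Deutch, Milo, and Senellart [1] produce an XML document in two phases. The first builds a skeleton, and avoids dead ends by means of an NP-complete continuation test. The second writes values on the leaves. It treats included labels before the labels that include them, and checks each new value with a polynomial test that sees only counts. We ask why the second phase should be cheaper than the first: *for which constraints can values be generated without looking ahead?*

Termination of the second phase is asserted without proof in [1, Section 6.1]. It can fail.

**Example 1** A conference record has the constraints Speaker ⊆ Author, Contact ⊆ Author, Contact ⊆ Registrant, and Payer ⊆ Registrant. Take a skeleton with one leaf of each label. The generator may draw "Ann" for Speaker, and hence for Author. It may then draw "Bob" for Payer, and hence for Registrant. All counts are consistent, but Contact must now be both Ann and Bob, so every further draw is rejected. With the order Speaker, Contact, Payer, this cannot happen.

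*Safe generation.* Call an order of the labels *safe* if the generator halts almost surely with it, for all keys, domains, and valid skeletons. We characterize the safe orders (Theorem 1). One exists exactly when the inclusion constraints have no crown, that is, no chordless alternating cycle on six or more labels (Theorem 2). Along a safe order, the test on counts is an exact continuation test. In the presence of crowns, the exact test can be NP-complete whichever order is used (Proposition 1).

*Fair generation.* A safe generator reaches every valid document, but it may distort probabilities. We therefore ask whether crown-free constraints allow sampling from the value distributions conditioned on validity. For keys over a uniform domain, the answer depends on the size of the domain (Theorem 3). With three values there is an exact polynomial algorithm. With four, the problem is at least as hard as #BIS, the problem of counting independent sets in bipartite graphs. With five, it is NP-hard even approximately.

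*Counting colourings.* It was recently proved that approximately counting $q$-colourings of bipartite graphs is NP-hard for all $q\ge3$ [17]. Our results show that, for $q\ge5$, hardness persists on chordal bipartite graphs of unbounded degree. For $q=3$, these graphs admit exact counting in polynomial time (Corollary 1).

*Outline.* Section 2 fixes notation and Section 3 describes the generator. Sections 4 and 5 treat safety and fairness. We discuss related work in Section 6 and conclude in Section 7.

## 2 Preliminaries

### 2.1 Skeletons and Constraints

For our purposes, a *skeleton* specifies a number $n_a\ge0$ of leaves for each leaf label $a$. An *assignment* gives each leaf a value. There are three kinds of constraints:

- A *key* constraint on $a$ requires the values of the $a$-leaves to be distinct.
- An *inclusion* constraint $a\subseteq b$ requires each value of an $a$-leaf to occur on a $b$-leaf.
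- A *domain* constraint restricts the values of $a$-leaves to a set $\mathrm{dom}(a)$.

An assignment is *valid* if it satisfies all constraints, and a skeleton is *valid* if it has a valid assignment. As in [1], labels related by an inclusion share their domain, and each label $a$ has a discrete *value distribution* with support $\mathrm{dom}(a)$.

Let $\preceq$ be the reflexive and transitive closure of the inclusion constraints. If $a\preceq b$, we say that $b$ is *above* $a$. We write ${\downarrow}c=\{a: a\preceq c\}$. A *component* is a class of labels that are all above one another.

### 2.2 Crowns and β-Acyclicity

**Definition 1** A *crown* consists of labels $x_1,\dots,x_m,c_1,\dots,c_m$, with $m\ge3$, such that $x_i\preceq c_j$ if and only if $j\in\{i,i+1\}$, with indices taken modulo $m$.

Similarly, a *β-cycle* of a hypergraph consists of $m\ge3$ vertices $x_i$ and $m$ edges $e_j$ such that $x_i\in e_j$ if and only if $j\in\{i,i+1\}$. A hypergraph without β-cycles is *β-acyclic* [7]. Thus the constraints are crown-free exactly when the hypergraph of the sets ${\downarrow}c$ is β-acyclic. A bipartite graph is *chordal bipartite* if it has no induced cycle of length at least six. Equivalently, the neighbourhoods of the vertices on one side form a β-acyclic hypergraph.

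A vertex is a *nest point* if the edges containing it form a chain under inclusion. We use two known results.

**Fact 1** (Brouwer and Kolen [4]) *Every β-acyclic hypergraph with at least one vertex has a nest point.*

Restricting all edges to a subset of the vertices preserves β-acyclicity. Hence the vertices of a β-acyclic hypergraph can be ordered as $v_1,\dots,v_k$ so that each $v_i$ is a nest point of the restriction to $\{v_1,\dots,v_i\}$. Conversely, such an order excludes β-cycles, since the last vertex of a β-cycle would not be a nest point.

**Fact 2** (Brault-Baron, Capelli, and Mengel [3]) *Consider functions of Boolean variables with non-negative rational values, each given by its set of variables, a default value, and a list of exceptions. If the sets of variables form a β-acyclic hypergraph, the sum over all assignments of the product of the functions is computable in polynomial time.*

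## 3 The Value Generator

We restate the generator of [1, Section 6.1]. Given a partial assignment, let $A_a$ be the set of values already written on $a$-leaves, and let $r_a$ be the number of empty $a$-leaves.

**Definition 2** A partial assignment passes the *counting test* if there are integers $y_a$, together called a *witness*, such that

1. $|A_a|\le y_a\le |A_a|+r_a$ and $y_a\le|\mathrm{dom}(a)|$;
2. $y_a\ge1$ if $n_a\ge1$, and $y_a=n_a$ if $a$ is a key;
3. $y_a\le y_b$ whenever $a\preceq b$.

Any partial assignment that extends to a valid one passes the test: take for $y_a$ the final number of distinct values of $a$.

An *order* is a list $a_1,\dots,a_k$ of the labels in which each component is contiguous and precedes the other components above it. The generator takes the labels in this order. While the current label $b$ has an empty leaf, it makes the following attempt.

1. Draw a value $v$ from the distribution of $b$, and write it on a random empty $b$-leaf.
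2. For every other label $c$ above $b$ with $v\notin A_c$, write $v$ on a random empty $c$-leaf.
3. If a required empty leaf does not exist, or if the counting test fails, undo the attempt.

A *state* is a partial assignment that can be reached between attempts, starting from a valid skeleton. Every state passes the test and satisfies $A_a\subseteq A_c$ for $a\preceq c$. A state without empty leaves is therefore valid.

**Definition 3** Fix the inclusion constraints. An order is *safe* if, for all key and domain constraints, all value distributions, and all valid skeletons, the generator halts with probability 1.

## 4 Safe Generation

We first characterize safe orders, and then the constraints that have one. Finally, we consider the cost of replacing the counting test by an exact test.

### 4.1 Safe Orders

For an order $a_1,\dots,a_k$ and a label $c$, let
$$D_i(c)=\{a_j : j<i,\ a_j\preceq c\}.$$

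**Definition 4** The order is *nested* if, for each $i$, the sets $D_i(c)$ with $c\succeq a_i$ form a chain under inclusion.

**Theorem 1** *For an order of the labels, the following are equivalent.*

1. *The order is nested.*
2. *For all keys, domains, and valid skeletons, every state extends to a valid assignment.*
3. *The order is safe.*

*When these conditions hold, every valid assignment is generated with positive probability. When they fail, the generator can run forever without any key, with at most two leaves per label, and over any common domain of at least two values.*

*Proof* (1 ⇒ 2). Consider a state with witness $y$, in which the current label $b=a_i$ has an empty leaf. We exhibit a value whose draw is accepted. Repeating this step completes the assignment.

Suppose first that $y_b=|A_b|$. Since $y_b\ge1$, we may draw a value of $A_b$. This only decreases $r_b$, and $y$ remains a witness.

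Suppose now that $y_b>|A_b|$. Every value of a label $c$ was drawn for some label $x\preceq c$ among $a_1,\dots,a_i$. Hence, for $c\succeq b$,
$$A_c=A_b\cup\bigcup_{x\in D_i(c)}A_x .$$
As the order is nested, these sets form a chain, whose least element is $A_b$. If the chain has other elements, choose $v\notin A_b$ in the least of them. Otherwise choose any $v\in\mathrm{dom}(b)\setminus A_b$, which exists because $|A_b|<y_b\le|\mathrm{dom}(b)|$.

The value $v$ must be written for exactly those $c\succeq b$ with $A_c=A_b$. Each of them satisfies
$$|A_c|<y_b\le y_c\le|A_c|+r_c .$$
So $c$ has an empty leaf. After $v$ is written, we still have $|A_c|\le y_c$, and $|A_c|+r_c$ is unchanged. Thus $y$ remains a witness.

(2 ⇒ 3). Take an incomplete state and a valid assignment extending it. With positive probability, the next attempt writes only values that agree with this assignment, and such an attempt is accepted. Each incomplete state is therefore left with probability 1. Each accepted attempt fills a leaf, so the generator halts almost surely. The same argument, started from the empty assignment, shows that every valid assignment has positive probability.

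(3 ⇒ 1). Suppose that the order is not nested. Let $i$ be the first index where the chain condition fails, and let $b=a_i$. There are labels $c,c'\succeq b$ and labels $x,x'$ preceding $b$ with
$$x\preceq c,\qquad x\not\preceq c',\qquad x'\preceq c',\qquad x'\not\preceq c .$$
The label $b$ is the first of its component. Otherwise $D_i(z)=D_{i-1}(z)\cup\{a_{i-1}\}$ for all $z\succeq b$, and the condition would already fail at $i-1$. Hence no label preceding $b$ is above $b$. The displayed relations also show that $x$ and $x'$ are incomparable, and that $b$ is above neither of them.

Use no keys. Let $n_z=2$ if $z$ is above both $x$ and $x'$. Otherwise, let $n_z=1$ if $z$ is above one of $x,x',b$, and let $n_z=0$ if it is above none. This skeleton is valid, since all leaves may receive the same value. Note that $n_c=n_{c'}=1$.

With positive probability, the generator draws a value $v$ for the component of $x$ and a value $v'\ne v$ for the component of $x'$. Both draws are accepted, with witness $y_z=n_z$, and together they fill all leaves of the labels preceding $b$. Now $b$ has an empty leaf, the only $c$-leaf holds $v$, and the only $c'$-leaf holds $v'$. Every further attempt is undone. □

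### 4.2 Existence of a Safe Order

**Theorem 2** *A set of inclusion constraints has a safe order if and only if it is crown-free. One can decide this, and find a safe order if there is one, in polynomial time.*

*Proof* Given a crown and an order, let $x_j$ be the last of $x_1,\dots,x_m$, say at position $i$. Both $c_j$ and $c_{j+1}$ are above $x_j$. The label $x_{j-1}$ belongs to $D_i(c_j)$ but not to $D_i(c_{j+1})$, and the reverse holds for $x_{j+1}$. So the order is not nested.

Now suppose that there is no crown. We build the order from the end. Let $I$ be the set of labels not yet placed, which will always be downward closed. The hypergraph of the sets ${\downarrow}c\cap I$ is β-acyclic, so by Fact 1 it has a nest point $b_0\in I$. Choose $b\succeq b_0$ in a maximal component of $I$. Every edge containing $b$ contains $b_0$, so $b$ is also a nest point. Place the component of $b$ last among the labels of $I$.

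Let $a_i$ be a member of this component. For $c\succeq a_i$, the set $D_i(c)$ is obtained from ${\downarrow}c\cap I$ by removing a part of the component that does not depend on $c$. These sets therefore form a chain. Continuing in this way yields a nested order, which is safe by Theorem 1.

Nest points can be found in polynomial time. If at some stage there is none, Fact 1 shows that there is a crown. □

**Remark 1** It does not always help to choose the order after seeing the skeleton. Take a crown with $m=5$ in which all labels are keys, each $x_i$ has three leaves, and each $c_j$ has four. Whichever $x_i$ comes last, the other four may receive $\{1,2,3\}$, $\{2,3,4\}$, $\{3,4,5\}$, and $\{4,5,6\}$, in this order around the crown. The last one must then share two of its three values with $\{1,2,3\}$ and two with $\{4,5,6\}$, which is impossible.

### 4.3 The Cost of Looking Ahead

One could repair the generator by testing whether each state really extends. Let $C_m$ have keys $x_0,\dots,x_m$ and keys $c_{ij}$ for $0\le i<j\le m$, with the inclusions $x_i\subseteq c_{ij}$ and $x_j\subseteq c_{ij}$, over an infinite domain.

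**Proposition 1** *Deciding whether a state for $C_m$ extends to a valid assignment is NP-complete, with $m$ part of the input. This holds whichever orders are used for the sets $C_m$.*

*Proof* For membership in NP, guess the missing values up to renaming of fresh ones. For hardness, we reduce from Hitting Set [10]: given non-empty sets $H_1,\dots,H_m$ and $t\ge1$, is there a set of $t$ values meeting all of them?

Rename the labels so that $x_0$ is the last of the $x_i$ in the order. For $1\le j\le m$ and $1\le i<j$, set
$$n_{x_0}=t,\qquad n_{x_j}=|H_j|,\qquad n_{c_{0j}}=|H_j|+t-1,\qquad n_{c_{ij}}=|H_i|+|H_j| .$$
The skeleton is valid, since each label $a$ may take the values $1,\dots,n_a$. The generator may draw $H_j$ for each $x_j$, and complete with fresh values any $c_{ij}$ that precedes $x_0$. All these draws pass the test with $y=n$.

The resulting state extends if and only if some set $X$ of $t$ values satisfies $|X\cup H_j|\le|H_j|+t-1$ for all $j$. This says that $X$ meets every $H_j$. □

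## 5 Fair Generation

The *fair* distribution is obtained by drawing all leaf values independently and conditioning on validity. It is the output distribution of a generator that restarts whenever its values violate a constraint.

**Example 2** Let $x\subseteq c$ and $x'\subseteq c$, where $x$ and $x'$ have one leaf each and $c$ is a key with two leaves. Let values be uniform over $q\ge2$ possibilities. Every order is safe, and the generator gives $x$ and $x'$ the same value with probability $1/q$. Under the fair distribution, this probability is $1/2$.

In this section, all labels are keys and values are uniform over $[q]=\{1,\dots,q\}$. A *solution* is a family of sets $X_a\subseteq[q]$ with $|X_a|=n_a$ and $X_a\subseteq X_b$ for $a\preceq b$. Every solution corresponds to $\prod_a n_a!$ valid assignments, so fair generation amounts to sampling a uniform solution. Let $Z$ be the number of solutions.

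**Theorem 3** *Fix $q$. Take as input crown-free inclusion constraints and a valid skeleton, with all labels keys and values uniform over $[q]$.*

1. *If $q\le3$, then $Z$ is computable in polynomial time, and the fair distribution can be sampled exactly in expected polynomial time.*
2. *If $q\ge4$, computing $Z$ is #P-hard. Moreover, #BIS has a fully polynomial randomized approximation scheme (FPRAS) if $Z$ has one, or if the fair distribution can be sampled to total variation distance $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$.*
3. *If $q\ge5$, approximating $Z$ within any constant factor is NP-hard. Unless RP = NP, no polynomial-time generator stays within total variation distance $\delta$ of the fair distribution, for any constant $\delta<1$.*

We prove the three parts in turn.

### 5.1 Three Values

The idea is to replace the three values by two bits' worth of information, namely a Boolean variable per vertex together with local weights, and then to apply Fact 2.

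*Proof of Theorem 3(1)* Consider the graph that joins distinct comparable labels. On an induced cycle of length at least five, no three consecutive labels satisfy $u\preceq v\preceq w$, as $uw$ would be a chord. Such a cycle thus alternates, and is a crown. So the graph has no induced cycle of length at least five. This property is preserved by deleting vertices and contracting edges.

Delete the labels with $0$ or $q$ leaves. Their sets are forced, and their constraints hold because the skeleton is valid. Contract each edge between labels with equally many leaves, since their sets coincide. For $q\le2$, no edge remains and we are done.

For $q=3$, we obtain a chordal bipartite graph between a set $V$ of vertices with one leaf and a set $P$ of vertices with two. An isolated vertex of $P$ has three independent choices, so we assume there is none. A solution consists of a map $f:V\to[3]$ and, for each $c\in P$, a pair of values containing the image under $f$ of the neighbourhood $N(c)$. There are two, one, or no such pairs, according as $f$ takes one, two, or three values on $N(c)$.

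By Fact 1, order $V$ as $v_1,\dots,v_k$ so that $v_i$ is a nest point of the sets $N(c)\cap V_i$, where $V_i=\{v_1,\dots,v_i\}$. Let $E_i$ be the largest of the sets $N(c)\cap V_{i-1}$ with $v_i\in N(c)$, or $\emptyset$ if there is none. Let $\rho$ be the number of indices with $E_i=\emptyset$.

Say that $g:V\to\{0,1\}$ *matches* $f$ if the two maps induce the same partition of every $N(c)$. They match on $V_i$ if and only if they match on $V_{i-1}$ and induce the same partition of $E_i\cup\{v_i\}$. We can therefore count matches one vertex at a time.

- Let $f$ take at most two values on each $N(c)$. There are two choices for $g(v_i)$ if $E_i=\emptyset$, and one otherwise. So $f$ has $2^\rho$ matches. Any other $f$ has none.
- Let $g$ be arbitrary. There are three choices for $f(v_i)$ if $E_i=\emptyset$. Otherwise there are two choices if $g$ is constant on $E_i$ but not on $E_i\cup\{v_i\}$, and one choice in the remaining cases.

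Write $\chi_g(S)=1$ if $g$ is constant on $S$, and $\chi_g(S)=0$ otherwise. Counting pairs of a solution and a matching $g$ gives
$$2^\rho Z=3^\rho\sum_g\ \prod_{i:\,E_i\neq\emptyset}2^{\chi_g(E_i)-\chi_g(E_i\cup\{v_i\})}\ \prod_{c\in P}2^{\chi_g(N(c))}. \tag{1}$$

Each function $2^{\pm\chi_g(S)}$ in (1) has default value 1 and two exceptions. Its set of variables has the form $N(c)\cap V_j$. If such a set contains $v_i$, its restriction to $V_i$ is $N(c)\cap V_i$. So $v_i$ is still a nest point at step $i$, and these sets form a β-acyclic hypergraph. Fact 2 now gives $Z$.

Adding functions of one variable preserves β-acyclicity, so Fact 2 also gives the sum with any variables fixed. We can thus sample $g$, one variable at a time, with probability proportional to its term in (1). We then choose a matching $f$ uniformly, and the pairs uniformly. Every solution is obtained from $2^\rho$ maps $g$, each time with the same probability. □

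### 5.2 Four Values

Both hardness proofs use a *reference chain* of labels $f_1\subseteq\dots\subseteq f_{q-1}$, where $f_j$ has $j$ leaves. By symmetry, we may assume that $X_{f_j}=[j]$ and multiply the count by $q!$.

A label $z$ *of level $j$* has $j$ leaves and satisfies $f_{j-1}\subseteq z\subseteq f_{j+1}$, where constraints involving $f_0$ or $f_q$ are omitted. Its set is either $[j]$ or $[j-1]\cup\{j+1\}$. In the second case we call $z$ *displaced*. An inclusion from a label of level $j$ to a label of level $j+1$ holds exactly when they are not both displaced.

A *group* is a set of labels of the same level with identical constraints. Its *bit* is 1 if some member is displaced, and 0 otherwise. A group of $\beta$ labels has $2^\beta-1$ configurations with bit 1, and one with bit 0.

It suffices to prove hardness for the smallest domain size $q_0$ in each part. For $q>q_0$, add a key with $q_0$ leaves above all labels. This multiplies $Z$ by $\binom q{q_0}$, and a nested order remains nested when the new label is put last.

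*Proof of Theorem 3(2)* Let $q=4$. Take a bipartite graph $(U,W,E)$ with $N$ vertices, none isolated, and an integer $M$. We create:

- for each $u\in U$, a group $B_u$ of $M\deg(u)$ labels of level 1, with bit $s_u$;
- for each $w\in W$, a label $e_w$ of level 3, with bit $t_w$;
- for each edge $uw$, $M$ labels of level 2, each above all of $B_u$ and below $e_w$.

The following order is nested: $f_1$, the groups $B_u$, $f_2$, the labels of level 2, $f_3$, the labels $e_w$. Indeed, the sets $D_i(c)$ are as follows.

- For a member of $B_u$, each set is empty, or consists of $f_1$ and the earlier members of $B_u$, or contains all earlier labels.
- For a label of level 2 on the edge $uw$, they are $\{f_1\}\cup B_u$, then ${\downarrow}f_2$ together with the earlier labels of level 2 below $e_w$, then all earlier labels.
- For each $f_j$ and each $e_w$, there is only one set.

By Theorems 1 and 2, the constraints are crown-free.

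A label of level 2 on the edge $uw$ has two choices if $s_u=t_w=0$, and one otherwise. Let $\nu(s,t)$ count the edges $uw$ with $s_u=0$ and $t_w=1$. The number of solutions with bits $(s,t)$ is
$$4!\cdot2^{M|E|}\cdot2^{-M\nu(s,t)}\prod_{u\in U}\bigl(1-2^{-M\deg(u)}\bigr)^{s_u}.$$
Now $\nu(s,t)=0$ exactly when $\{u:s_u=0\}\cup\{w:t_w=1\}$ is an independent set. After division by $4!\cdot 2^{M|E|}$, independent sets have weight between $1-N2^{-M}$ and 1, and all other sets have weight at most $2^{-M}$.

Hence $Z/(4!\cdot2^{M|E|})$ is within $N2^{N-M}$ of the number of independent sets. Likewise, the bits of a uniform solution give an independent set that is uniform up to total variation distance $O(N2^{N-M})$. Take $M=2N+O(\log(1/\varepsilon))$. The claims follow because counting independent sets in bipartite graphs is #P-hard [16], and because almost uniform sampling of them yields an FPRAS [14]. □

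### 5.3 Five Values

A fifth value lets us link two groups in two ways. One kind of link favours equal bits, and the other favours different bits.

*Proof of Theorem 3(3)* Let $q=5$. We reduce from Max-Cut [10]. Let $G=(V,E)$ be a graph without isolated vertices. Put $K=|V|+2|E|$ and $M=12K$.

For each $v\in V$, create a group $B_v$ of level 1, with bit $s_v$. Its size $\beta_v$ is the least integer with $2^{\beta_v}\ge(9/2)^{M\deg(v)}$. For each of the two orientations $(u,v)$ of each edge, create:

- a group $T_{uv}$ of $M$ labels of level 4, with bit $t_{uv}$;
- $M$ *short links*, each a label $p$ with two leaves such that $f_1\subseteq p\subseteq f_4$, above all of $B_u$ and below all of $T_{uv}$;
- $M$ *long links*, each a pair $m\subseteq m'$ of labels of levels 2 and 3, with $m$ above all of $B_v$ and $m'$ below all of $T_{uv}$.

*The constraints are crown-free.* Order the labels as follows: $f_1$, the groups $B_v$, $f_2$, the labels $m$, $f_3$, the labels $m'$ and $p$, $f_4$, the groups $T_{uv}$. We list the sets $D_i(c)$ for each kind of label $a_i$, in increasing order.

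- For a member of $B_v$: the empty set, for $c=a_i$; then $f_1$ with the earlier members of $B_v$, for the labels $m$ and $p$ above it; then all earlier labels, for $c\succeq f_2$.
- For a label $m$ above $B_v$: the set $\{f_1\}\cup B_v$, for $c=m$; then ${\downarrow}f_2$, for $c=m'$; then all earlier labels, for $c\succeq f_3$.
- For a label $m'$ or $p$ below $T_{uv}$: a subset of ${\downarrow}f_3$, for $c=a_i$; then ${\downarrow}f_3$ with the earlier link labels below $T_{uv}$, for $c\in T_{uv}$; then all earlier labels, for $c=f_4$.

For the remaining labels there is only one set, since each $f_j$ is above all earlier labels and the members of $T_{uv}$ are maximal. So the order is nested, and there is no crown.

*Counting solutions.* The set of a short link is $\{1,2\}$, $\{1,3\}$, or $\{1,4\}$. If $s_u=1$, only the first is allowed. If $t_{uv}=1$, the last is excluded. In a long link, $m$ and $m'$ cannot both be displaced. Moreover, $s_v=1$ forbids displacing $m$, and $t_{uv}=1$ forbids displacing $m'$. This gives the following numbers of choices for one short link and one long link together.

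| $(s_u,s_v)$ | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| $h_0$, when $t_{uv}=0$ | 9 | 6 | 3 | 2 |
| $h_1$, when $t_{uv}=1$ | 4 | 2 | 2 | 1 |
| $\max(h_0,2h_1)$ | 9 | 6 | 4 | 2 |

Given the bits $s$, the labels created for $(u,v)$ have $h_0^M+(2^M-1)h_1^M$ configurations. This is within a factor 2 of $\max(h_0,2h_1)^M$. The last row of the table equals
$$9\cdot(1/3)^{s_u}\,(2/3)^{s_v}\,(4/3)^{s_u(1-s_v)} .$$

Each vertex $v$ is the tail of $\deg(v)$ oriented edges and the head of as many. If $s_v=1$, it therefore collects a factor $(2/9)^{M\deg(v)}$, which the $2^{\beta_v}-1$ configurations of $B_v$ cancel to within a factor 2. An edge cut by $s$ has exactly one orientation with $s_u(1-s_v)=1$, and an uncut edge has none. So the number of solutions with bits $s$ is
$$5!\cdot81^{M|E|}\,(4/3)^{M\,\mathrm{cut}(s)}\,\theta(s),\qquad 2^{-K}\le\theta(s)\le2^{K}. \tag{2}$$

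Let $\mu$ be the size of a maximum cut. By (2),
$$2^{-K}(4/3)^{M\mu}\le\frac{Z}{5!\cdot81^{M|E|}}\le2^{2K}(4/3)^{M\mu}.$$
Since $(4/3)^M>2^{4K}$, the intervals for different values of $\mu$ are separated by a factor of at least $2^K$. A constant-factor approximation of $Z$ thus determines $\mu$ on all sufficiently large graphs.

Similarly, the bits of a uniform solution fail to give a maximum cut with probability at most $2^{|V|+2K}(3/4)^M\le2^{-K}$. A generator at distance at most $\delta$ therefore yields a maximum cut with probability at least $1-\delta-2^{-K}$. This puts Max-Cut in RP. □

### 5.4 Counting Colourings

**Corollary 1** *Fix $q$. On chordal bipartite graphs, the number of proper $q$-colourings is computable in polynomial time if $q\le3$. It is #P-hard to compute and #BIS-hard to approximate if $q\ge4$. It is NP-hard to approximate within any constant factor if $q\ge5$.*

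*Proof* The case $q\le2$ is trivial. For $q=3$, identify the colour of a vertex on one side with the pair of the other two colours. Proper colourings are then the solutions counted in Section 5.1.

For $q\ge4$, take one of the hard instances above, with $k$ labels. All its labels satisfy $1\le n_a\le q-1$. For an integer $J\ge\ln(2q)$, create a set $L_a$ of $Jn_a$ vertices and a set $R_a$ of $J(q-n_a)$ vertices for each label $a$. Join all of $L_a$ to all of $R_b$ whenever $a\preceq b$. An induced cycle of length at least six contains no two vertices with the same neighbourhood, so it would give a crown. The graph is therefore chordal bipartite.

Classify the colourings by the sets $X_a$ and $Y_a$ of colours used on $L_a$ and $R_a$. These two sets are disjoint. Call a class *regular* if $|X_a|=n_a$ and $|Y_a|=q-n_a$ for all $a$. In a regular class, $Y_a$ is the complement of $X_a$, so regular classes correspond exactly to solutions. Each contains the same number $\Lambda$ of colourings, a product of numbers of surjections that is computable in polynomial time.

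At least half of all maps from $Jn$ points to $n\le q$ colours are onto, because $qe^{-J}\le1/2$. Hence
$$\Lambda\ge4^{-k}\prod_a n_a^{Jn_a}(q-n_a)^{J(q-n_a)} .$$

Over positive integers with $i+j\le q$, the product $i^nj^{q-n}$ has its unique maximum at $(i,j)=(n,q-n)$. So there is $\gamma<1$, depending only on $q$, such that each irregular class has at most $\gamma^J4^k\Lambda$ colourings. There are at most $4^{qk}$ classes. The number of colourings, divided by $\Lambda$, thus lies between $Z$ and $Z+4^{(q+1)k}\gamma^J$. Taking $J=O(k+\log(1/\varepsilon))$ makes the error smaller than $\varepsilon$. Since $Z$ is a positive integer, both exact and approximate hardness transfer. □

## 6 Related Work

The generator and its counting test are from [1], which builds on the reduction of XML constraint satisfiability to integer constraints [5, 8]. That reduction is exact for an empty assignment. Theorem 1 determines the orders along which it remains exact as values are written. Marnette, Kuncak, and Rinard [15] study the satisfiability of more general constraints on sets and their cardinalities, and identify a tractable tree-shaped fragment.

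Acyclicity has long been known to make local checks sufficient, both for databases [2, 7] and for backtrack-free search [9]. The closest analogue of Theorem 2 that we know is due to Hoffman, Kolen, and Sakarovitch [12]. They relate totally balanced matrices, which are the incidence matrices of β-acyclic hypergraphs, to greedy solutions of linear programs. Our positive results rest on the nest points of [4] and the counting algorithm of [3].

Dyer, Goldberg, Greenhill, and Jerrum [6] proved that approximately counting $q$-colourings of bipartite graphs is #BIS-hard for $q\ge3$. The recent paper [17] proves NP-hardness, even within an exponential factor and for every maximum degree greater than $q$. This already makes $Z$ hard to approximate over three values when crowns are allowed. By Theorem 3(1), such hardness requires crowns unless P = NP, so our crown-free hardness results need different instances. Unlike [17], we do not bound the degree.

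The use of many identical vertices to create weights, and of large bicliques to select sets of colours, is standard in approximate counting; see [6, 11]. Huang, Johnson, and Paulusma [13] proved that list 4-colouring is NP-complete on chordal bipartite graphs. They destroy long cycles with chords that do not affect the colourings, and our reference chain plays a similar role. In our setting there are no lists, and a solution always exists.

## 7 Conclusions

We have shown that the value generator of [1] has a safe order exactly when the inclusion constraints are crown-free. In that case it needs no change beyond choosing the order, and it reaches every valid assignment. Fairness is more demanding. For keys with uniform values and crown-free constraints, it can be achieved efficiently over three values, but over no larger domain unless #BIS has an FPRAS.

We do not know whether fair generation over exactly four values is NP-hard for crown-free constraints on keys. Our positive result on fairness also assumes keys and uniform values. Which skewed distributions, and which labels with repeated values, admit efficient fair generation remains open.

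## References

1. S. Abiteboul, Y. Amsterdamer, D. Deutch, T. Milo, and P. Senellart. Optimal probabilistic generation of XML documents. *Theory Comput. Syst.*, 57(4), 2015.
2. C. Beeri, R. Fagin, D. Maier, and M. Yannakakis. On the desirability of acyclic database schemes. *JACM*, 30(3), 1983.
3. J. Brault-Baron, F. Capelli, and S. Mengel. Understanding model counting for β-acyclic CNF-formulas. In *STACS*, 2015.
4. A. E. Brouwer and A. W. J. Kolen. A super-balanced hypergraph has a nest point. Report ZW 146, Mathematisch Centrum, Amsterdam, 1980.
5. C. David, L. Libkin, and T. Tan. Efficient reasoning about data trees via integer linear programming. In *ICDT*, 2011.
6. M. Dyer, L. A. Goldberg, C. Greenhill, and M. Jerrum. The relative complexity of approximate counting problems. *Algorithmica*, 38(3), 2004.
7. R. Fagin. Degrees of acyclicity for hypergraphs and relational database schemes. *JACM*, 30(3), 1983.
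8. W. Fan and L. Libkin. On XML integrity constraints in the presence of DTDs. *JACM*, 49(3), 2002.
9. E. C. Freuder. A sufficient condition for backtrack-free search. *JACM*, 29(1), 1982.
10. M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.
11. L. A. Goldberg and M. Jerrum. The complexity of approximately counting tree homomorphisms. *ACM Trans. Comput. Theory*, 6(2), 2014.
12. A. J. Hoffman, A. W. J. Kolen, and M. Sakarovitch. Totally-balanced and greedy matrices. *SIAM J. Algebraic Discrete Methods*, 6(4), 1985.
13. S. Huang, M. Johnson, and D. Paulusma. Narrowing the complexity gap for colouring $(C_s,P_t)$-free graphs. *Comput. J.*, 58(11), 2015.
14. M. R. Jerrum, L. G. Valiant, and V. V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.*, 43, 1986.
15. B. Marnette, V. Kuncak, and M. Rinard. On algorithms and complexity for sets with cardinality constraints. arXiv:cs/0508123, 2005.
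16. J. S. Provan and M. O. Ball. The complexity of counting cuts and of computing the probability that a graph is connected. *SIAM J. Comput.*, 12(4), 1983.
17. NP-hardness for colorings and antiferromagnetic Potts models on bounded-degree bipartite graphs. arXiv:2612.22636, 2026.
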